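\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\PSMT}{\mathcal P_{SMT}}
\newcommand{\acc}{\mathcal A}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short proof of the diameter bound for the stable marriage polytope with ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the diameter bound for stable marriage with ties}
\institute{}
\maketitle

\begin{abstract}
In the stable marriage problem with ties, $n$ people, divided into men and women, rank their acceptable partners and may be indifferent between some of them. A matching is (weakly) stable if no man and woman would both strictly gain by marrying each other. Bauckholt and Sanit\`a proved that the convex hull of the stable matchings has diameter at most $\lfloor n/3\rfloor$, and that this is best possible. Their proof goes through a characterization of adjacency, obtained from a linear programming relaxation.

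We prove the bound by a short induction on the number of components of the symmetric difference of two matchings. The proof needs no characterization of adjacency, and the only property of stable matchings that it uses is that they are maximal. We then show that the smallest face containing two stable matchings is affinely equivalent to a cube, which gives the characterization of adjacency as well.

\keywords{Stable matchings \and Ties \and Diameter of polytopes.}
\end{abstract}

\section{Introduction}

Stable marriage is the basic model of a two-sided matching market. A set $M$ of men and a set $W$ of women rank their acceptable partners, and one looks for a matching with no \emph{blocking pair}, that is, with no man and woman who would both rather be together. Gale and Shapley~\cite{GS} proved that such a matching can always be found.

When the rankings are strict, the convex hull of the stable matchings is well understood. Vande Vate~\cite{VV} and Rothblum~\cite{Rot} described it by linear inequalities, and Ratier~\cite{Rat} determined its edges by means of the \emph{marriage graph} of Maffray~\cite{Maf}. Eirinakis, Magos and Mourtos~\cite{EMM} then showed that its diameter\footnote{The distance between two extreme points of a polytope is the least number of edges of the polytope that form a path between them. The diameter is the largest distance.} is at most $\lfloor n/4\rfloor$, where $n:=|M\cup W|$.

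Our subject is the version with ties and incomplete lists, under weak stability~\cite{Irv}. Here it is NP-hard to find a largest stable matching~\cite{MIIMM}, so no tractable description of the corresponding polytope $\PSMT$ is to be expected. Nevertheless, Bauckholt and Sanit\`a~\cite{BS} proved the tight bound $\lfloor n/3\rfloor$ on its diameter. They associate with two stable matchings $\mu,\mu'$ a subgraph $\Gamma^*(\mu,\mu')$ of the marriage graph, and show that $\mu$ and $\mu'$ are adjacent exactly when this subgraph has one nontrivial component. The main work is to find enough linearly independent vectors in the span of the inequalities that are tight at both matchings. They then switch the components one by one, and check that every step satisfies the adjacency criterion. We know of no other proof.

\medskip
\noindent
{\bf Our results and techniques.}
We give a proof of the bound $\lfloor n/3\rfloor$ that never has to decide whether two matchings are adjacent. If $\mu\ne\mu'$ are not adjacent, then the smallest face containing them has a third extreme point $\nu$. This matching is automatically stable, and it agrees with $\mu$ or with $\mu'$ on each component of $\mu\sd\mu'$. By induction, the distance from $\mu$ to $\mu'$ is at most the number of these components, and each component has at least three people. The argument is complete by the end of Section~\ref{sec:diam}, together with tightness and the bound $\lfloor n/4\rfloor$ for strict preferences. It uses no marriage graph, no relaxation and no rank computation.

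In Section~\ref{sec:adj} we recover the two finer results of~\cite{BS}: the adjacency criterion, and the bound on the distance by the number $k$ of nontrivial components of $\Gamma^*(\mu,\mu')$. Both hold because the smallest face containing $\mu$ and $\mu'$ is affinely equivalent to a $k$-dimensional cube. In place of the rank computation, we use the fact that two nested events of equal probability coincide almost surely.

The tools have a long history. Symmetric differences describe the edges of the assignment and matching polytopes, as shown by Balinski and Russakoff~\cite{BR} and Chv\'atal~\cite{Chv}. Induction over faces gives Naddef's diameter bound for $0/1$-polytopes~\cite{Nad}, and Matsui and Tamura~\cite{MT} study coordinatewise monotone paths, such as ours, on equality constrained $0/1$-polytopes. Closest in technique is the work of Aliniaeifard et al.~\cite{ABBLS} on stable \emph{set} polytopes, which examines the other extreme points of the smallest face containing two given ones, with an averaging step like the one in Section~\ref{sec:onlyif}. The switching argument of Section~\ref{sec:if} is that of~\cite[Lemma~6 and Corollary~2]{BS} in different notation; see~\cite{KPT} for a version without ties. What we add is the observation that these elementary tools suffice, and the description of the face. Our proofs assume only basic facts about faces of polytopes.

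\section{Preliminaries and Notation}
\label{sec:prelim}

We call the elements of $M\cup W$ \emph{people}. Let $\acc$ be the set of mutually acceptable man--woman pairs, written as unordered pairs $pq$. Each person $p$ has a weak linear order $\le_p$ on the set $\{q: pq\in\acc\}\cup\{\bot\}$. Larger means better, and $\bot$, which stands for being single, is strictly worst.

A \emph{matching} is a set $\mu\subseteq\acc$ of disjoint pairs. We identify it with the function that sends each person $p$ to the partner $\mu(p)$, or to $\bot$ if there is none.

\begin{definition}
A pair $pq\in\acc$ \emph{blocks} a matching $\mu$ if $q>_p\mu(p)$ and $p>_q\mu(q)$. A matching is \emph{stable} if no pair blocks it.
\end{definition}

Let $x_\mu\in\{0,1\}^{\acc}$ be the characteristic vector of $\mu$, and let $\PSMT$ be the convex hull of these vectors over all stable $\mu$. Being $0/1$ vectors, they are all extreme points, and we identify them with the matchings. We write $\dist(\mu,\mu')$ for the distance on $\PSMT$, and $F(\mu,\mu')$ for the smallest face that contains $\mu$ and $\mu'$. Thus two distinct stable matchings $\mu,\mu'$ are adjacent exactly when $F(\mu,\mu')$ has no third extreme point.

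It is convenient to read convex combinations as probability distributions.

\begin{definition}
A \emph{lottery} for two stable matchings $\mu,\mu'$ is a random stable matching $\nu$ such that, for every person $p$, the partner $\nu(p)$ is uniformly distributed on the set $\{\mu(p),\mu'(p)\}$. Its \emph{outcomes} are the matchings that occur with positive probability.
\end{definition}

\begin{lemma}
\label{lem:lottery}
The extreme points of $F(\mu,\mu')$ are exactly the outcomes of the lotteries for $\mu,\mu'$.
\end{lemma}

\begin{proof}
Let $z:=\frac12(x_\mu+x_{\mu'})$. For a random matching $\nu$, the coordinate $pq$ of $\mathbb E[x_\nu]$ is $\Pr[\nu(p)=q]$. So lotteries are just the ways of writing $z$ as a convex combination of extreme points of $\PSMT$. A face that contains $z$ contains every point with positive weight in such a combination. Hence $F(\mu,\mu')$ contains all outcomes, and it is the smallest face containing $z$. The latter means that $z$ lies in its relative interior, so $z$ is a convex combination of all its extreme points with positive weights.\qed
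\end{proof}

\section{The difference graph}
\label{sec:diff}

Fix two stable matchings $\mu,\mu'$, and let $D:=\{p:\mu(p)\ne\mu'(p)\}$. This is the set of people covered by the symmetric difference $\mu\sd\mu'$.

\begin{definition}
The \emph{difference graph} $G(\mu,\mu')$ has vertex set $D$ and edge set $\mu\sd\mu'$. We denote its number of components by $c(\mu,\mu')$.
\end{definition}

The components are paths and cycles whose edges alternate between $\mu$ and $\mu'$. We identify components with their vertex sets. For $S\subseteq D$, define a function on all people by
\[
\mu_S(p):=\begin{cases}\mu'(p) & \text{if } p\in S,\\ \mu(p) & \text{if } p\notin S.\end{cases}
\]
In particular, $\mu_\emptyset=\mu$ and $\mu_D=\mu'$. Every outcome $\nu$ of a lottery for $\mu,\mu'$ has this form, with $S=\{p:\nu(p)\neq\mu(p)\}$.

\begin{lemma}
\label{lem:matching}
The function $\mu_S$ is a matching if and only if $S$ is a union of components of $G(\mu,\mu')$.
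\end{lemma}

\begin{proof}
Let $\mu_S$ be a matching. For $pq\in\mu'\setminus\mu$, each of the conditions $p\in S$ and $q\in S$ is equivalent to $pq\in\mu_S$. For $pq\in\mu\setminus\mu'$, each is equivalent to $pq\notin\mu_S$. So no edge of $G(\mu,\mu')$ leaves $S$.

Conversely, if $S$ is a union of components, then no pair of $\mu\cup\mu'$ has exactly one end in $S$. So $\mu_S$ is the matching formed by the pairs of $\mu'$ inside $S$ and the pairs of $\mu$ outside $S$.\qed
\end{proof}

\begin{lemma}
\label{lem:three}
Every component of $G(\mu,\mu')$ has at least three people.
\end{lemma}

\begin{proof}
Otherwise some component is a single edge $pq$, say in $\mu\setminus\mu'$. Then $p$ and $q$ are both single in $\mu'$, so $pq$ blocks $\mu'$.\qed
\end{proof}

\section{Bounding the diameter}
\label{sec:diam}

\begin{theorem}
\label{thm:dist}
Any two stable matchings $\mu,\mu'$ satisfy $\dist(\mu,\mu')\le c(\mu,\mu')$.
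\end{theorem}

\begin{proof}
We use induction on $c(\mu,\mu')$. The claim is clear if $\mu$ and $\mu'$ are equal or adjacent. Otherwise $F(\mu,\mu')$ has a third extreme point $\nu$. By Lemmas~\ref{lem:lottery} and~\ref{lem:matching}, we have $\nu=\mu_S$ for a union $S$ of components of $G(\mu,\mu')$, and $\emptyset\ne S\ne D$ because $\nu\ne\mu,\mu'$. Now $G(\mu,\nu)$ consists of the components inside $S$, and $G(\nu,\mu')$ consists of the others. Both graphs have fewer components than $G(\mu,\mu')$, so
\[
\dist(\mu,\mu')\le\dist(\mu,\nu)+\dist(\nu,\mu')\le c(\mu,\nu)+c(\nu,\mu')=c(\mu,\mu'),
\]
as required.\qed
\end{proof}

The main result of~\cite{BS} follows.

\begin{corollary}
\label{cor:main}
For every instance with $n$ people, $\PSMT$ has diameter at most $\lfloor n/3\rfloor$. For every $n$, some instance attains this bound.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:three} gives $c(\mu,\mu')\le\lfloor n/3\rfloor$, so the bound follows from Theorem~\ref{thm:dist}.

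For tightness we use the example of~\cite{BS}. Take $t:=\lfloor n/3\rfloor$ disjoint triples, each made of a man and two women, and $n-3t$ further people. The acceptable pairs are the man--woman pairs within the triples, and each man of a triple is indifferent between his two women. A matching is stable exactly when it covers these $t$ men. Hence $\PSMT$ is a product of $t$ segments, which has diameter $t$.\qed
\end{proof}

The bound of~\cite{EMM} for strict preferences follows in the same way. A component with three people is a path with edges $pq\in\mu$ and $pr\in\mu'$, where $q$ is single in $\mu'$ and $r$ is single in $\mu$. Stability of $\mu'$ gives $q\le_p r$, and stability of $\mu$ gives $r\le_p q$, which is a tie. Without ties, then, every component is a path or cycle on at least four people, so it has at least two men and two women. The diameter is therefore at most $\lfloor\min\{|M|,|W|\}/2\rfloor\le\lfloor n/4\rfloor$.

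\begin{remark}
The proof of Theorem~\ref{thm:dist} uses neither preferences nor bipartiteness, and Lemma~\ref{lem:three} uses only that no acceptable pair has both ends single. So the convex hull of \emph{any} nonempty family of inclusionwise maximal matchings of a simple graph on $n$ vertices has diameter at most $\lfloor n/3\rfloor$.
\end{remark}

\section{A characterization of adjacency}
\label{sec:adj}

We now determine the face $F(\mu,\mu')$ for two fixed stable matchings $\mu,\mu'$. For $pq\in\acc$, write
\[
p\to q\qquad\text{if}\qquad q>_p\mu'(p)\quad\text{and}\quad p>_q\mu(q).
\]
Since $pq$ blocks neither $\mu$ nor $\mu'$, the relation $p\to q$ implies
\begin{equation}
\label{eq:between}
\mu'(p)<_p q\le_p\mu(p)\qquad\text{and}\qquad\mu(q)<_q p\le_q\mu'(q).
\end{equation}
In particular, $p,q\in D$. Let $H$ be the undirected graph on $D$ obtained from $G(\mu,\mu')$ by adding the edge $pq$ whenever $p\to q$.

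\begin{theorem}
\label{thm:face}
A matching is an extreme point of $F(\mu,\mu')$ if and only if it equals $\mu_S$ for a union $S$ of components of $H$.
\end{theorem}

Both directions rest on one observation.

\begin{lemma}
\label{lem:stable}
A matching of the form $\mu_S$ is stable if and only if there are no $p\in S$ and $q\notin S$ with $p\to q$.
\end{lemma}

\begin{proof}
A blocking pair with both ends in $S$ would also block $\mu'$, and one with no end in $S$ would also block $\mu$. A pair $pq$ with $p\in S$ and $q\notin S$ blocks $\mu_S$ exactly when $p\to q$.\qed
\end{proof}

\subsection{Proof of the ``if'' part}
\label{sec:if}

Let $S$ be a union of components of $H$. By Lemmas~\ref{lem:matching} and~\ref{lem:stable}, both $\mu_S$ and $\mu_{D\setminus S}$ are stable matchings. Each person $p$ gets $\mu(p)$ in one of them and $\mu'(p)$ in the other. A fair coin toss between the two is thus a lottery for $\mu,\mu'$, and $\mu_S$ is an extreme point of $F(\mu,\mu')$ by Lemma~\ref{lem:lottery}.\qed

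\subsection{Proof of the ``only if'' part}
\label{sec:onlyif}

By Lemma~\ref{lem:lottery}, it suffices to consider the outcomes of a lottery for $\mu,\mu'$. Write the lottery as $\mu_S$, where $S\subseteq D$ is random. Then $\Pr[p\in S]=\frac12$ for every $p\in D$. By Lemma~\ref{lem:matching}, no edge of $G(\mu,\mu')$ leaves $S$. If $p\to q$, then by Lemma~\ref{lem:stable} the event $p\in S$ implies the event $q\in S$. The two events have the same probability, so they agree on every outcome. Hence, in every outcome, no edge of $H$ leaves $S$.\qed

\subsection{The cube and the marriage graph}

\begin{corollary}
\label{cor:cube}
Let $H$ have $k$ components. Then $F(\mu,\mu')$ is affinely equivalent to $[0,1]^k$, with $\mu$ and $\mu'$ at opposite corners. In particular, $\dist(\mu,\mu')\le k$, and $\mu$ and $\mu'$ are adjacent if and only if $k=1$.
\end{corollary}

\begin{proof}
Let $C_1,\dots,C_k$ be the components. Let $d_i$ be the vector that agrees with $x_{\mu'}-x_\mu$ on the pairs inside $C_i$ and is zero elsewhere. These vectors are nonzero and have disjoint supports. By Theorem~\ref{thm:face}, the extreme points of $F(\mu,\mu')$ are the points $x_\mu+\sum_{i\in J}d_i$ with $J\subseteq\{1,\dots,k\}$. This proves the first claim. The others follow because the edges of a face are edges of $\PSMT$, and $\mu,\mu'$ are adjacent exactly when $F(\mu,\mu')$ has dimension one.\qed
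\end{proof}

As $H$ can be read off the preference lists, adjacency can be tested in polynomial time. It remains to check that $k$ is the parameter used in~\cite{BS}, and for this we recall their definitions. The \emph{marriage graph} has vertex set $\acc$, with an arc from $pq$ to $pr$ whenever $q\ne r$ and $q\le_p r$. Say that $q$ is \emph{between} for $p$ if
\[
q\in\{\mu(p),\mu'(p)\},\quad\text{or}\quad\mu(p)<_p q\le_p\mu'(p),\quad\text{or}\quad\mu'(p)<_p q\le_p\mu(p).
\]
Then $\Gamma^*(\mu,\mu')$ is the subgraph induced by the pairs $pq$ in which each person is between for the other. Its components are taken in the undirected sense, and one is \emph{nontrivial} if it has at least two vertices.

\begin{proposition}
\label{prop:gamma}
The number of nontrivial components of $\Gamma^*(\mu,\mu')$ equals the number of components of $H$.
\end{proposition}

\begin{proof}
Every pair of $\mu\cup\mu'$ is a vertex of $\Gamma^*(\mu,\mu')$, and by~\eqref{eq:between} so is every pair $pq$ with $p\to q$. Conversely, let $pq\notin\mu\cup\mu'$ be a vertex. Then $p$ strictly prefers $q$ to one of $\mu(p),\mu'(p)$, and $q$ strictly prefers $p$ to one of $\mu(q),\mu'(q)$. These two preferences cannot concern the same matching, since $pq$ would block it. So $p\to q$ or $q\to p$. The vertices of $\Gamma^*(\mu,\mu')$ are therefore the pairs of $\mu\cap\mu'$ and the edges of $H$.

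Two distinct vertices are joined by an arc, in at least one direction, exactly when they share a person. The pairs of $\mu\cap\mu'$ are disjoint from $D$ and from each other, so they are isolated. The rest, with directions ignored, is the line graph of $H$. By Lemma~\ref{lem:three}, each component of $H$ has at least two edges, so it yields exactly one nontrivial component.\qed
\end{proof}

Together, Corollary~\ref{cor:cube} and Proposition~\ref{prop:gamma} give Theorems~1 and~2 of~\cite{BS}: the distance between two stable matchings $\mu,\mu'$ is at most the number of nontrivial components of $\Gamma^*(\mu,\mu')$, and they are adjacent if and only if this number is one.

\end{document}
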